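# The Cost of Convergence in Argument for Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information is needed to come within distance $\varepsilon$ of the minimizer of a convex function when no lower bound on its curvature is given. The minimizer is assumed to be unique and to lie in the unit ball. Oracle answers are exact real numbers, and only oracle calls are counted.

For convex polynomials of degree at most $D$ in $n\ge2$ variables, with $D$ even and $\varepsilon\le1/4$ fixed, we find the randomized complexity up to factors independent of $n$ and $D$. It is $\binom{D+n-1}{D}$ function values, or $\frac1n\binom{D+n-1}{D}$ first-order calls. This is the cost of learning the polynomial on a whole hyperplane. The lower bound allows arbitrary linear measurements and uses very ill-conditioned polynomials.

For general convex functions, a randomized method needs only $O(\log(1/\varepsilon))$ exact minimizations over hyperplanes, in every dimension. Deterministic methods need at least $n\log_2(1/\varepsilon)$ of them. No bounded number of exact minimizations over subspaces of smaller dimension is enough.

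## 1 Introduction

Nesterov's Halving Square Method minimizes a convex function of two variables on a middle segment of a square and then discards one half of the square [2, 3]. Its $n$-dimensional version, the Halving Cube Method, uses hyperplanes in place of segments [1, 4].

The manuscript [1] draws attention to a special property of these methods. If the correct half is always kept, they converge *in argument*: the distance to the minimizer decreases geometrically, with no assumption of strong convexity. Cutting-plane methods reach a small error in function value with $O(n\log(1/\varepsilon))$ calls [5], but give no such guarantee on the distance.

This property has a price. Selecting the correct half may require an arbitrarily accurate solution on the hyperplane, and the recursion becomes expensive as $n$ grows. It is natural to ask whether some other method could avoid this work. We show that, in the worst case, none can.

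Our main result, Theorem 6.1, concerns convex polynomials with a unique minimizer in the unit ball. For even degree $D$, let

$$P=\binom{D+n-1}{D}$$

be the dimension of the space of polynomials of degree at most $D$ on a hyperplane. Every randomized method that comes within distance $1/4$ of the minimizer with probability $2/3$ needs at least $P/10$ linear measurements. Conversely, $O(P\log(1/\varepsilon))$ function values give distance $\varepsilon$. For first-order calls, both bounds are divided by a factor of order $n$. Thus, at fixed accuracy, convex quartics need $\Theta(n^3)$ first-order calls, and degree $D\approx n$ needs exponentially many.

We also determine what exact minimization over subspaces can achieve for general convex functions.

- With hyperplanes, one random direction is enough. The number of calls does not depend on $n$, and smoothness is not needed (Theorem 3.1).
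- The Halving Cube Method uses the smallest possible number of hyperplanes among deterministic methods, for smooth functions and accuracy $2^{-K}$ in the maximum norm (Theorem 4.1).
- For differentiable functions, a bounded number of minimizations over $k$-dimensional subspaces can approximate $k+1$ coordinates of the minimizer, in an orthonormal basis chosen by the method. It cannot in general approximate $k+2$ (Theorem 7.1).

Section 9 compares these statements with earlier work.

## 2 Method Description

Distances are Euclidean unless stated otherwise. A method chooses its queries adaptively, by measurable rules, and may use random numbers. Its cost is the largest number of calls it can make. Answers are exact, and computations between calls are free.

We use two kinds of information.

A **linear measurement** is the value of a linear functional of $f$ chosen by the method. Examples are a function value, a derivative of any order at a point, or a coefficient of a polynomial. A **first-order call** returns $f(x)$ and $\nabla f(x)$, so it amounts to $n+1$ measurements.

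A **$k$-section** is a nonempty closed convex subset of a $k$-dimensional affine subspace. A call on a section returns a minimizer of $f$ on it and the value at that point. If $f$ is differentiable, the call also returns the gradient there. Calls on $0$-sections are first-order calls. The exact Halving Cube Method uses $(n-1)$-sections.

The following method uses only parallel hyperplanes. For a vector $g$, let $X(t)$ be the point returned on the hyperplane $\langle g,x\rangle=t$, and put $h(t)=f(X(t))$.

**Algorithm 1** Random Section Method, with parameters $\varepsilon,\delta\in(0,1)$

```
draw g from the standard Gaussian distribution on R^n
c := 0,  s := 2/δ
while s > εδ/4 do
    s := s/2
    c := the point of {c−s, c, c+s} with the smallest h
         (keep c if it is one of the best)
end while
return the best of X(c−s), X(c), X(c+s)
```

The method localizes just one linear function of the minimizer. Nevertheless, all coordinates of its output are accurate.

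## 3 Algorithm Correctness

We allow the value $+\infty$, so constraints such as a cube are included.

**Theorem 3.1.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex, with compact sublevel sets and $f(0)<\infty$. Suppose that its set of minimizers $X^*$ meets the unit ball. Algorithm 1 makes at most*

$$2\left\lceil\log_2\frac{8}{\varepsilon\delta^2}\right\rceil+3$$

*calls. With probability at least $1-\delta$, its output $\hat x$ satisfies $\operatorname{dist}(\hat x,X^*)<\varepsilon$.*

*Proof.* There is one call at $t=0$, two in each pass of the loop, and two at the end. This gives the count.

Fix $x^*\in X^*$ with $|x^*|\le1$. The function $h$ is convex and is minimal at $\langle g,x^*\rangle$. By Markov's inequality, $|\langle g,x^*\rangle|\le2/\delta$ with probability at least $1-\delta/2$. Assume that this holds.

Then $[c-s,c+s]$ contains a minimizer of $h$ initially and after every pass. Indeed, if $c$ is kept, convexity gives $h\ge h(c)$ outside the new interval. If $c$ moves to a strictly better point, all minimizers lie on that side of the old $c$.

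At the end, therefore, $h(t)\ge f(\hat x)$ whenever $|t-c|\ge s$. In other words,

$$f(x)<f(\hat x)\quad\Longrightarrow\quad|\langle g,x\rangle-c|<s.\tag{1}$$

If $f$ is infinite on $\{x:\operatorname{dist}(x,X^*)\ge\varepsilon\}$, we are done, since $f(\hat x)$ is finite. Otherwise fix a minimizer $p$ of $f$ on this closed set. The point $p$ does not depend on $g$, and $f(p)>f(x^*)$.

Suppose that $\operatorname{dist}(\hat x,X^*)\ge\varepsilon$. Then $f(\hat x)\ge f(p)$, so (1) applies to every point of the segment $[x^*,p)$. Hence

$$|\langle g,p-x^*\rangle|\le2s\le\varepsilon\delta/2.$$

The variable $\langle g,p-x^*\rangle$ is Gaussian with standard deviation at least $\varepsilon$. So this inequality has probability at most $\delta/2$. □

## 4 Halving Cube Method

Let $f$ be convex and differentiable, with a unique minimizer in $[-1,1]^n$. The exact Halving Cube Method minimizes $f$ on a middle section of the current box. The sign of the perpendicular derivative identifies a half that contains the minimizer. After $nK$ sections, the center of the box is within $2^{-K}$ of the minimizer in the maximum norm.

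No deterministic method can save even one section.

**Theorem 4.1.** *Let $Q$ be the unit ball of any norm on $\mathbb R^n$. Suppose that a deterministic method comes within $\varepsilon$ of the minimizer, in this norm, for every strongly convex $C^\infty$ function whose minimizer lies in $Q$. Then it needs at least $n\log_2(1/\varepsilon)$ calls on $(n-1)$-sections.*

*Proof.* We use a resisting oracle in the manner of [5]. Let $\rho_\sigma$ be a smooth convex function equal to $|t|$ for $|t|\ge\sigma$, and put

$$M_\sigma(a,b)=\tfrac12\big(a+b+\rho_\sigma(a-b)\big).$$

This function is at least $\max(a,b)$, with equality when $|a-b|\ge\sigma$. It is convex, nondecreasing in each argument, and satisfies $M_\sigma(a+t,b+t)=M_\sigma(a,b)+t$. So it takes two smooth strongly convex functions to a smooth strongly convex function.

Fix $\gamma\in(0,1/2)$. After $i$ calls we maintain a smooth strongly convex function $f_i$ that gives all previous answers, a number $c_i$, and a compact set $K_i\subset Q$. They satisfy:

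- $f_i<c_i$ on $K_i$;
- $f_i\ge c_i$ at all returned points;
- $\operatorname{vol}K_i\ge(1/2-\gamma)^i\operatorname{vol}Q$.

Start with $f_0=|x|^2$, $K_0=Q$ and a large $c_0$.

For any strongly convex quadratic $\varphi$, choose $c$ with $\max_{K_i}f_i<c<c_i$. For small $\tau>0$ and then small $\sigma>0$, the function

$$M_\sigma(f_i,\;c+\tau\varphi)\tag{2}$$

equals $c+\tau\varphi$ near $K_i$ and equals $f_i$ near every returned point. Those points remain local, and hence global, minimizers on their sections. So (2) gives all previous answers.

Suppose that the next section lies in the hyperplane $\langle u,x\rangle=a$. Choose the orientation so that at least half of $K_i$ lies in $\langle u,x\rangle<a$. Take

$$\varphi(x)=\langle u,x\rangle-a+\beta|x|^2,\qquad K_{i+1}=K_i\cap\{\varphi\le-\beta\},$$

with $\beta>0$ small enough for the volume bound. Let $f_{i+1}$ be (2), put $c_{i+1}=c$, and answer according to $f_{i+1}$. We have $f_{i+1}<c$ on $K_{i+1}$ and $f_{i+1}\ge c$ on the hyperplane. All three conditions are preserved.

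After the last call, number $T$, apply (2) with $\varphi=|x-p|^2$. This shows that every $p\in K_T$ is the minimizer of an admissible function with the same answers. Thus $K_T\subset\hat x+\varepsilon Q$, which gives $(1/2-\gamma)^T\le\varepsilon^n$. Let $\gamma\to0$. □

## 5 The Problem on a Hyperplane

We now study the basic decision of the halving methods: on which side of a given hyperplane does the minimizer lie? We first give a general criterion for a quantity to remain unknown after adaptive linear measurements. Then we verify it for the minimizer of a polynomial.

Let $V$ be a finite-dimensional Euclidean space, $\Omega\subset V$ an open set, and $\theta:\Omega\to\mathbb R^q$ a smooth map with $\theta(F_0)=0$ for some $F_0\in\Omega$.

We say that $\theta$ is **hidden from $T$ measurements** if the following holds. For every $\gamma>0$ there are $\eta>0$ and a distribution of $F$ on $\{F\in\Omega:|\theta(F)|\le\eta\}$ such that:

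> If a method makes at most $T$ linear measurements of $F$ and then names a set that covers at most a fraction $p$ of the ball $\{s\in\mathbb R^q:|s|\le\eta\}$, then this set contains $\theta(F)$ with probability at most $p+\gamma$.

Note that $\eta$ does not depend on the method.

Write $\operatorname{Gr}_i$ for the compact manifold of $i$-dimensional subspaces $W\subset V^*$, and $W^\perp\subset V$ for the annihilator of $W$.

**Lemma 5.1.** *Let $T<\dim V$. Suppose that there are open sets $\mathcal G_i\subset\Omega\times\operatorname{Gr}_i$, $0\le i\le T$, with $\mathcal G_0=\Omega\times\{0\}$ and the following properties.*

1. *If $(F,W)\in\mathcal G_i$, then $d\theta_F$ maps $W^\perp$ onto $\mathbb R^q$.*
2. *Let $W\subset W'$ have dimensions $i$ and $i+1\le T$, and let $\Lambda$ be a translate of $W^\perp$. Then $(F,W')\in\mathcal G_{i+1}$ for almost every point $F$ of the manifold*
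$$S=\{F\in\Lambda\cap\Omega:\ \theta(F)=0,\ (F,W)\in\mathcal G_i\}.$$

*Then $\theta$ is hidden from $T$ measurements.*

*Proof.* By conditioning on the random numbers, it is enough to give a bound that is uniform over deterministic methods. We may assume that a method evaluates exactly $T$ linearly independent functionals.

By property 1 there is a chart near $F_0$ whose last $q$ coordinates are $\theta$. Take a relatively compact neighborhood $B$ of $F_0$ in this chart that is a product of two open balls, the second in the $\theta$-coordinates. Restrict each $\mathcal G_i$ to $B\times\operatorname{Gr}_i$. Let $F$ be uniform on

$$B_\eta=\{F\in B:|\theta(F)|\le\eta\}.$$

Let $W_i$ be the span of the first $i$ functionals, and put $\Lambda_i=F+W_i^\perp$. The first $i$ answers determine both $\Lambda_i$ and $W_{i+1}$. By Fubini's theorem and induction, the conditional distribution of $F$ given these answers is uniform on $\Lambda_i\cap B_\eta$.

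*Step 1: integrals over fibers.* Let $C\subset\mathcal G_i$ be compact. Choose a continuous function $\chi$ with compact support in $\mathcal G_i$, with $0\le\chi\le1$ and $\chi=1$ on $C$. For a translate $\Lambda$ of $W^\perp$, put

$$I(\Lambda,s)=\int_{\Lambda\cap\theta^{-1}(s)}\frac{\chi(F,W)}{\operatorname{Jac}(\theta|_\Lambda)(F)}\,dF,\tag{3}$$

where $dF$ is surface measure. By the coarea formula, $I(\Lambda,\cdot)$ is the density of $\theta$ under the measure $\chi\,d\mathrm{vol}_\Lambda$.

By property 1, the map $(F,W)\mapsto(F+W^\perp,\theta(F))$ is a submersion on $\mathcal G_i$. Formula (3) integrates a continuous compactly supported function over its fibers. So $I$ is continuous with compact support, and hence uniformly continuous. It is positive on the compact image of $C$.

Call $\Lambda$ *relevant* if it contains a point $F\in B_\eta$ with $(F,W)\in C$. It follows that there is $c>0$ such that, for all small $\eta$ and all relevant $\Lambda$,

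$$\min_{|s|\le\eta}I(\Lambda,s)\ge c,\qquad\frac{\max_{|s|\le\eta}I(\Lambda,s)}{\min_{|s|\le\eta}I(\Lambda,s)}\le1+o(1).\tag{4}$$

The term $o(1)$ tends to zero with $\eta$, uniformly in $\Lambda$. In particular, $\operatorname{vol}(\Lambda\cap B_\eta)\ge c\,v_\eta$, where $v_\eta$ is the volume of the $\eta$-ball in $\mathbb R^q$.

*Step 2: the pairs $(F,W_i)$ stay in compact sets.* We claim that for every $i\le T$ and $\gamma>0$ there is a compact $C\subset\mathcal G_i$ with

$$\Pr\{(F,W_i)\notin C\}\le\gamma\tag{5}$$

for all methods and all $\eta$ below a common threshold.

For $i=0$, take a product of slightly smaller closed balls in $B$.

Suppose that (5) holds for $i<T$, and take $\chi$ and $c$ from Step 1. Choose nonnegative continuous functions $\chi_j$, compactly supported in $\mathcal G_{i+1}$, that increase to its indicator function. For $W'\supset W$, define $I_j(W',\Lambda,s)$ by (3) with numerator

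$$\chi(F,W)\big(1-\chi_j(F,W')\big).$$

These functions are continuous, are supported in one compact set, and decrease in $j$. By property 2 and dominated convergence, $I_j(W',\Lambda,0)\to0$ pointwise. By Dini's theorem this convergence is uniform. Hence we can fix $j$ so that, for all small $\eta$, we have $I_j\le\gamma c$ whenever $|s|\le\eta$.

Condition on the first $i$ answers and consider the event

$$(F,W_i)\in C,\qquad(F,W_{i+1})\notin\operatorname{supp}\chi_j.$$

It is empty unless $\Lambda_i$ is relevant. In that case its conditional probability is at most $\gamma c\,v_\eta/(c\,v_\eta)=\gamma$. This proves (5) for $i+1$, with $2\gamma$ in place of $\gamma$.

*Step 3: the final guess.* Take $C$ from (5) for $i=T$, and condition on all answers. By (4), the probability that $(F,W_T)\in C$ and $\theta(F)$ lies in the named set is at most $p(1+o(1))$. The total probability of success is therefore at most $p+\gamma+o(1)$. Since $\gamma$ is arbitrary, the lemma follows. □

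From now on $D\ge2$ is even and $V$ is the space of polynomials of degree at most $D$ on $\mathbb R^n$. Put

$$P(l)=\binom{D+l}{l},$$

so that $P=P(n-1)$.

Fix a point $w_0$. We identify $V^*$ with $\bigoplus_{d\le D}\operatorname{Sym}^d(\mathbb R^n)$ by letting a product of vectors $c_1\cdots c_d$ act as

$$G\mapsto\partial_{c_1}\cdots\partial_{c_d}G(w_0).$$

For a subspace $W\subset V^*$, let $W^{(d)}$ consist of the degree-$d$ parts of those elements of $W$ that have degree at most $d$. Then $\dim W=\sum_d\dim W^{(d)}$. A product of subspaces means the span of all products of their elements.

**Lemma 5.2.**

*(a) Let $w(\sigma)$ be a smooth map with $w(0)=w_0$, and let $Z$ be the image of its differential at $0$. Let $p_\sigma$ be a smooth family of constant-coefficient differential operators of order at most $j$, and let $p$ be the degree-$j$ part of $p_0$. Suppose that the functional $G\mapsto(p_\sigma G)(w(\sigma))$ lies in $W$ for all $\sigma$. Then*

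$$p\cdot\operatorname{Sym}^{d-j}(Z)\subset W^{(d)}\qquad(j\le d\le D).$$

*(b) Let $A,E\subset\mathbb R^n$ be subspaces of dimensions $e\le l$. For $d\ge1$,*

$$\dim\big(A\cdot\operatorname{Sym}^{d-1}(E)\big)\ge h_d:=\dim\operatorname{Sym}^d(\mathbb R^l)-\dim\operatorname{Sym}^d(\mathbb R^{l-e}).$$

*Moreover, $h_1=e$ and $\sum_{d=1}^Dh_d=P(l)-P(l-e)$.*

*Proof.* (a) Apply $\partial_\sigma^\alpha$ at $\sigma=0$, with $|\alpha|=d-j$. The resulting functional lies in $W$ and has order at most $d$. A term of order $d$ arises only when every differentiation falls on the point of evaluation. So the degree-$d$ part is $p\prod_i(\partial_{\sigma_i}w(0))^{\alpha_i}$. These products span $p\cdot\operatorname{Sym}^{d-j}(Z)$.

(b) Choose a basis $s_1,\dots,s_l$ of $E$ and a basis $a_1,\dots,a_e$ of $A$, both beginning with the same basis of $A\cap E$. Their union is linearly independent. Consider the products $a_i\mu$, where $\mu$ is a monomial of degree $d-1$ in $s_i,\dots,s_l$. They are distinct monomials. Their number equals the number of degree-$d$ monomials in $s_1,\dots,s_l$ whose smallest index is at most $e$. This number is $h_d$. Summing over $d$ gives the last formula. □

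Write $\mathbb R^n=\mathbb R^m\times\mathbb R$ with $m=n-1$, and regard $\mathbb R^m$ as a subspace. For $y=(z,b)\in\mathbb R^m\times\mathbb R^m$, put $v=(b,1)$. Define two spaces of functionals, all evaluated at the point $(z,0)$:

$$N_y^1=\{\partial_c:\ c\in\mathbb R^n\},\qquad N_y=\{\partial_a\partial_v+\partial_c:\ a\in\mathbb R^m,\ c\in\mathbb R^n\}.\tag{6}$$

Thus $\dim N_y=2m+1$. The next lemma says that a subspace which meets many of the $N_y$ must be large.

**Lemma 5.3.** *Let $e\ge1$ satisfy $3e-2\le m$, and put $r=2e-2$ and $l=m-r$. Let $M\subset\mathbb R^{2m}$ be a smooth submanifold of codimension $r$. If $\dim(W\cap N_y)=r+1$ for all $y\in M$, then*

$$\dim W\ge B_e:=P(l)-P(l-e).$$

*Proof.* Pass to an open part of $M$ on which both $\dim(W\cap N_y^1)$ and the rank of the projection $y\mapsto z$ are constant. Then $W\cap N_y^1$ and $W\cap N_y$ are smooth vector bundles over $M$.

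By the constant rank theorem there are local coordinates $(\sigma,\tau)$ on $M$ in which $z=z(\sigma)$ is an immersion and $b=b(\sigma,\tau)$. At the origin of these coordinates, let $Z$ and $U$ be the images of $\partial_\sigma z$ and $\partial_\tau b$. They are subspaces of $\mathbb R^m$ with $\dim Z+\dim U=2m-r$. Hence $Z\cap U$ contains a subspace $E$ of dimension $l$. Note that $e\le l$.

We use Lemma 5.2 with $w(\sigma)=(z(\sigma),0)$.

*Case 1: $\dim(W\cap N_y^1)\ge e$.* Choose $e$ independent sections of this bundle. Their directions at the origin span a space $A$ of dimension $e$. Restrict them to $\tau=0$ and apply part (a) with $j=1$. This gives

$$W^{(d)}\supset A\cdot\operatorname{Sym}^{d-1}(E)\qquad(1\le d\le D).$$

Part (b) gives the claim.

*Case 2: $\dim(W\cap N_y^1)\le e-1$.* Since $r+1=2e-1$, the bundle $W\cap N_y$ has $e$ sections $\partial_a\partial_v+\partial_c$ whose vectors $a$ are independent at the origin. Let $A\subset\mathbb R^m$ be the span of these vectors.

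Differentiate such a section in a $\tau$-direction and then set $\tau=0$. The point of evaluation does not depend on $\tau$. So we obtain a family of functionals in $W$ of order at most two at $w(\sigma)$. At $\sigma=0$ its degree-two part is

$$a\,b'+a'v,$$

where $b'$ can be any vector of $U$. By part (a), $W^{(d)}$ contains $(ab'+a'v)\cdot\operatorname{Sym}^{d-2}(Z)$ for $2\le d\le D$.

Let $\pi$ be the algebra homomorphism that fixes $\mathbb R^m$ and sends $v$, taken at the origin, to zero. Then

$$\pi(W^{(d)})\supset A\cdot U\cdot\operatorname{Sym}^{d-2}(Z)\supset A\cdot\operatorname{Sym}^{d-1}(E).$$

So $\dim W^{(d)}\ge h_d$ for $2\le d\le D$. In addition, the original sections show that $W^{(2)}$ contains $A\cdot v$, which has dimension $e$ and lies in $\ker\pi$. Hence $\dim W^{(2)}\ge h_2+h_1$. Summing over $d$ gives the claim. □

Now take

$$F_0(w)=|w|^2+|w|^D.$$

Its Hessian is at least $(2+D|w|^{D-2})I$. Every $G\in V$ satisfies $\|\nabla^2G(w)\|\le C\|G\|(1+|w|^{D-2})$. So all polynomials in a small neighborhood $\Omega$ of $F_0$ are strongly convex on $\mathbb R^n$.

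By the implicit function theorem, the minimizer $w(F)$ is real analytic on $\Omega$, and

$$dw_F[G]=-H^{-1}\nabla G(w(F)),\qquad H=\nabla^2F(w(F)).\tag{7}$$

We take $\Omega$ so small that $|w(F)|\le1/2$.

**Theorem 5.1.** *Let $n\ge2$, let $D\ge2$ be even, and let*

$$T<P\cdot\max\left\{\frac1{10},\ \frac{D}{D+n-1}\right\}.$$

*Then the last coordinate $\theta(F)$ of the minimizer of $F\in\Omega$ is hidden from $T$ measurements.*

*Proof.* We first prove the statement for $T<B_e$, where $e$ is any positive integer with $3e-2\le m$. Put $r=2e-2$, so that $r<m$.

*The open sets.* Write $w(F)=(z,\theta)$. Let $v=(b,1)$ be the positive multiple of $H^{-1}(0,\dots,0,1)$ with last coordinate $1$. Equivalently, $b$ is determined by

$$\partial_a\partial_vF(w(F))=0\quad\text{for all }a\in\mathbb R^m.\tag{8}$$

Put $y(F)=(z,b)$. Define $N_F$ as in (6), with evaluation at $w(F)$. Thus $N_F=N_{y(F)}$ when $\theta(F)=0$. Let $\nu_F\in N_F$ be the functional $\partial_v$ at $w(F)$. By (7), $d\theta_F$ is a nonzero multiple of $\nu_F$.

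We will need the identity

$$\ker d(\theta,y)_F=N_F^\perp.\tag{9}$$

Indeed, $dw_F[G]=0$ exactly when $\nabla G(w)=0$. For such $G$, differentiating (8) gives

$$\partial_a\partial_vG(w)+\langle a,H\,db_F[G]\rangle=0\quad\text{for all }a\in\mathbb R^m.$$

Since $H$ is positive definite, $db_F[G]=0$ exactly when all the numbers $\partial_a\partial_vG(w)$ vanish. This proves (9).

Define

$$\mathcal G_i=\{(F,W)\in\Omega\times\operatorname{Gr}_i:\ \nu_F\notin W,\ \dim(W\cap N_F)\le r\}.$$

These sets are open, $\mathcal G_0=\Omega\times\{0\}$, and property 1 of Lemma 5.1 holds.

*Property 2.* The set $S$ is a real analytic manifold with tangent space $(W+\mathbb R\nu_F)^\perp$. By (9), the rank of $y$ on $S$ is

$$\dim(W+N_F)-\dim(W+\mathbb R\nu_F)=2m-\dim(W\cap N_F)\ge2m-r.$$

Also, everywhere on $S$,

$$\dim(W'\cap N_F)\le r+1.\tag{10}$$

A point of $S$ fails the requirement of property 2 only if $\nu_F\in W'$ or $\dim(W'\cap N_F)\ge r+1$. Each of these conditions is given by analytic equations. If either holds on a set of positive measure, it holds on a nonempty open subset of $S$. By the rank bound, it then holds for all $y$ in some submanifold $M\subset\mathbb R^{2m}$ of codimension $r$ contained in $y(S)$.

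Suppose first that $\nu\in W'$ along $M$. The derivative of $\nu$ in the direction $(\dot z,\dot b)$ is

$$\partial_{\dot z}\partial_v+\partial_{\dot b}.$$

These derivatives lie in $W'\cap N_y$ and depend injectively on $(\dot z,\dot b)$. Their span does not contain $\partial_v$, since $\dot b\in\mathbb R^m$. Therefore

$$\dim(W'\cap N_y)\ge2m-r+1>r+1,$$

which contradicts (10).

Suppose next that $\dim(W'\cap N_y)\ge r+1$ along $M$. By (10) there is equality. Lemma 5.3 gives $\dim W'\ge B_e>T$, again a contradiction.

So property 2 holds, and Lemma 5.1 applies for $T<B_e$.

*Choice of $e$.* Put $\lambda=D/(D+m)$. We have

$$P(i)-P(i-1)=\binom{D+i-1}{D-1}=\frac{D}{D+i}P(i).$$

In particular $B_1=\lambda P$, which is one of the two bounds in the statement.

These differences increase with $i$, so $P(m-j)\ge(1-j\lambda)P$. They are also at least $\lambda P(i)$ for $i\le m$. Hence

$$B_e\ge\lambda P\sum_{j=2e-2}^{3e-3}(1-j\lambda)=e\lambda\left(1-\tfrac52(e-1)\lambda\right)P.$$

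For $e=\lceil1/(5\lambda)\rceil$ this is at least $P/10$.

It remains to check that $3e-2\le m$. This is clear for $e=1$. If $e\ge2$, then $m>4D\ge8$ and $e-1<1/5+m/10$. So $3e-2<8/5+3m/10<m$. □

For $T$ in this range, no method can select the correct side of the hyperplane with a fixed probability greater than $1/2$ for all $F\in\Omega$. This holds although all these polynomials are close to one known strongly convex polynomial.

Conversely, $P$ values determine the restriction of $F$ to the hyperplane, and one more derivative selects the side. In the plane, the theorem shows that every rule that always selects a correct half needs at least $D$ measurements. Here $D+1$ are enough: $D$ values of the parallel derivative and one value of the perpendicular derivative.

## 6 Complexity

Consider the convex polynomials on $\mathbb R^n$ of degree at most $D$ that have a unique minimizer, lying in the unit ball. A method is required to come within $\varepsilon$ of the minimizer with probability at least $2/3$ for every such polynomial.

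Let $N_{\rm lin}$, $N_0$ and $N_1$ be the smallest possible numbers of linear measurements, function values and first-order calls, respectively.

**Theorem 6.1.** *Let $n\ge2$, let $D\ge2$ be even, and let $0<\varepsilon\le1/4$. Put $P=\binom{D+n-1}{D}$ and $L=2\log_2(1/\varepsilon)+18$. Then*

$$\frac P{10}\le N_{\rm lin}\le N_0\le P\cdot\min\left\{L,\ 1+\frac Dn\right\},$$

$$\frac{P}{10(n+1)}\le N_1\le\frac{3PL}{n}.$$

*The lower bounds hold already for strongly convex polynomials.*

*Proof.* *Lower bounds.* Let $T<P/10$. Take $\eta$ and the distribution of $F$ given by Theorem 5.1 for $\gamma=1/10$. Stretch the last axis:

$$f(x_1,\dots,x_n)=F(x_1,\dots,x_{n-1},2\eta x_n).$$

The polynomial $f$ is strongly convex. Its minimizer is $(z(F),\theta(F)/(2\eta))$, which lies in the unit ball. Every linear measurement of $f$ is a linear measurement of $F$.

A point within $\varepsilon$ of this minimizer specifies an interval of length $4\eta\varepsilon$ that contains $\theta(F)$. Such an interval covers at most a fraction $2\varepsilon$ of $[-\eta,\eta]$. So a method with $T$ measurements succeeds with probability at most $2\varepsilon+1/10<2/3$ on average over $F$. The same bound then holds for at least one $F$.

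This proves the bound for $N_{\rm lin}$. The bound for $N_1$ follows because a first-order call is $n+1$ measurements.

*Function values.* Interpolation from $P$ values determines $f$ on a hyperplane. The minimizer and the minimum on that hyperplane then need no further calls. A finite convex function with a unique minimizer has compact sublevel sets, so Theorem 3.1 applies. With $\delta=1/3$, Algorithm 1 uses at most

$$2\lceil\log_2(72/\varepsilon)\rceil+3\le L$$

hyperplanes. Alternatively, $P(n)=(1+D/n)P$ values determine $f$ completely.

*First-order calls.* We use the Alexander–Hirschowitz theorem [13]. For $D\ge3$, prescribing the value and gradient at $j$ general points imposes $\min\{j(m+1),P(m)\}$ independent conditions on polynomials of degree at most $D$ in $m$ variables. The only exceptions are

$$(m,D,j)=(2,4,5),\ (3,4,9),\ (4,3,7),\ (4,4,14).$$

General points may be taken real, since real points are Zariski dense.

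Take $m=n-1$. In each exception $j=\lceil P/n\rceil$. So $\lceil P/n\rceil+1\le3P/n$ first-order calls always determine $f$ on a hyperplane. For $D=2$, calls at $n\le3P/n$ affinely independent points of the hyperplane do so. Apply Algorithm 1 again. □

For fixed $\varepsilon$ the bounds agree up to factors independent of $n$ and $D$. For $D\le n$, the number of function values is determined within a factor of $20$ for every $\varepsilon\le1/4$.

For fixed $n$ and $\varepsilon$, the complexity is $\Theta(D^{n-1})$. This order is attained deterministically by the Halving Cube Method, if each section is solved by interpolation.

## 7 Sections of Smaller Dimension

One might hope to replace hyperplanes by exact line searches or by other small sections. The next theorem describes how much of the minimizer they can find.

**Theorem 7.1.** *Let $0\le k\le n-1$ and $0<\varepsilon<1$. Consider differentiable convex functions on $\mathbb R^n$ with a unique minimizer $x^*$, lying in the unit ball.*

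*(a) A deterministic method with $O\big((k+1)(n-k)\log(2n/\varepsilon)\big)$ calls on $k$-sections finds an affine subspace of codimension $k+1$ that passes within $\varepsilon$ of $x^*$.*

*(b) Let $k\le n-2$ and $\varepsilon\le1/(4n)$. No randomized method with a bounded number of such calls finds, with probability at least $2/3$ for every function, an affine subspace of codimension $k+2$ that passes within $\varepsilon$ of $x^*$. This holds already for strongly convex polynomials of unrestricted degree.*

*Proof.* (a) We construct orthonormal vectors $u_1,\dots,u_{k+1}$ and find each number $\langle u_i,x^*\rangle$ within $\varepsilon/\sqrt n$.

Given $u_1,\dots,u_{i-1}$, choose a $k$-dimensional linear subspace $E$ containing them. Let $\pi$ be the orthogonal projection onto $E^\perp$. For $c\in E^\perp$, the gradient $g$ at a minimizer on $c+E$ lies in $E^\perp$. If $g=0$, we have found $x^*$. Otherwise convexity gives the cut

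$$\langle g,\pi x^*-c\rangle\le0.$$

Start with the unit ball of $E^\perp$ and always take $c$ to be the center of gravity of the remaining body. By Grünbaum's theorem [15], each cut removes at least a third of the volume.

Put $\rho=\varepsilon n^{-3/2}$. After $O((n-k)\log(2n/\varepsilon))$ calls, the volume is at most that of a ball of radius $\rho$. The largest inscribed ellipsoid then has a semiaxis of length at most $\rho$. By John's theorem, the body has width at most $2n\rho$ in that direction. Take this direction as $u_i$.

(b) Suppose that the method makes at most $N$ calls. Choose an even $D>N(n+1)(k+1)$. For a polynomial of degree at most $D$, each call can be simulated by $P(k)$ values and $n$ partial derivatives. The total number of measurements is

$$T=N\big(P(k)+n\big)<\frac{D}{k+1}P(k)=P(k+1)-P(k).$$

On $\Omega$, write $w(F)=(z,\theta)\in\mathbb R^{k+1}\times\mathbb R^q$, where $q=n-k-1\ge1$. Let $N_F^1$ be the space of first directional derivatives at $w(F)$, and define

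$$\mathcal G_i=\{(F,W)\in\Omega\times\operatorname{Gr}_i:\ W\cap N_F^1=0\}.$$

These sets are open. By (7), $dw_F$ maps $W^\perp$ onto $\mathbb R^n$ for every pair in $\mathcal G_i$. This gives property 1 of Lemma 5.1. It also shows that $z$ is a submersion on each manifold $S$.

Suppose that property 2 fails. By analyticity, $W'\cap N_F^1$ is one-dimensional on a nonempty open subset of $S$. Hence $W'$ contains a smooth family of nonzero directional derivatives at $(z,0)$, for all $z$ in an open subset of $\mathbb R^{k+1}$. Lemma 5.2 with $j=e=1$ and $l=k+1$ gives

$$\dim W'\ge P(k+1)-P(k)>T.$$

This is impossible. So $\theta$ is hidden from $T$ measurements.

Take $\gamma=1/10$ and stretch the last $q$ axes as in Theorem 6.1. The last $q$ coordinates of the minimizer become $\theta/(2\eta)$, and they lie in the ball of radius $1/2$.

An affine subspace of codimension $k+2$ has dimension $q-1$. So its projection to $\mathbb R^q$ lies in a hyperplane. The volumes $\omega_q$ of the unit balls satisfy $\omega_q\ge2\omega_{q-1}/q$. Therefore the $\varepsilon$-neighborhood of a hyperplane covers at most a fraction $2q\varepsilon\le1/2$ of the ball of radius $1/2$. The average probability of success is at most $1/2+1/10<2/3$. □

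In particular, for $n\ge3$, no bounded number of exact line searches can guarantee a small distance to the minimizer.

## 8 The Dual Problems

The halving methods are mainly applied to dual problems with few constraints [1, 3, 4]. There, convergence in argument means finding the Lagrange multipliers.

Our hard functions occur in this setting. Let $\phi$ be one of them, translated by a fixed vector so that its minimizer lies in the positive orthant. Let $\phi^*$ be its convex conjugate, and consider

$$\phi^*(u)\to\min,\qquad -u_i\le0,\quad i=1,\dots,n.$$

The dual objective, written as a function to be minimized, is

$$-\min_u\big(\phi^*(u)-\langle\lambda,u\rangle\big)=\phi(\lambda).$$

An exact solution of the Lagrangian subproblem gives $\phi(\lambda)$ and $u=\nabla\phi(\lambda)$, which is one first-order call. So the lower bounds apply to every method that sees the primal problem only through these subproblems. Already with two constraints, no bounded number of them locates the multipliers of all convex problems.

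## 9 Other Results on Accuracy in Argument

It is classical that local information gives no uniform guarantee in argument for general convex functions of several variables; see [5]. Related impossibility results for nonlinear equations are collected in [6]. Theorem 6.1 gives a sharp quantitative form of this phenomenon for polynomials. Theorem 7.1 extends it to exact minimization over subspaces and identifies the dimension at which it disappears.

The closest quantitative results known to us concern linear systems and quadratics. Rabin [7] proved that deterministic exact solution of a linear system needs a quadratic number of scalar products. Braverman, Hazan, Simchowitz and Woodworth [8] proved a linear lower bound on gradient calls for randomized methods on quadratics. So the order of $N_1$ for $D=2$ is not new, and their instances are much better conditioned than ours. Theorem 6.1 covers every even degree and arbitrary adaptive linear measurements.

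Recent lower bounds for exact function values [9, 10] concern accuracy in function value, where polynomial dependence on $n$ is attainable. Positive results in argument are known for special classes. These include separable objectives under linear constraints with bounded subdeterminants [11], and functions suited to sign-based box splitting [12].

Two tools in our proofs are standard. The resisting oracle of Section 4 comes from [5]. Conditioning on the fibers of adaptive linear information is a basic device of average-case complexity [14].

## 10 Conclusion

Without a bound on curvature, locating the minimizer of a convex polynomial to a fixed accuracy $\varepsilon\le1/4$ costs as much, up to a constant factor, as interpolating it on a hyperplane. For general convex functions, hyperplanes are the only proper sections that give a uniform guarantee in argument. The Halving Cube Method uses them optimally among deterministic methods in the maximum norm. Randomization removes the dependence on dimension for Euclidean accuracy in the unit ball.

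These are statements about information in the exact real model, and the upper bounds do not account for arithmetic. The hard polynomials of Theorem 6.1 are extremely ill-conditioned, and the proof gives no explicit bound on their condition numbers. Some ill-conditioning is unavoidable, since condition number $\kappa$ on the unit ball allows $O(n\log(\kappa/\varepsilon))$ first-order calls. Finally, when $D$ is much larger than $n$, our bounds do not determine the dependence on $\varepsilon$.
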